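# A Short Proof of Concentration Inequalities for Kernel Density Estimators under Uniform Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the concentration inequalities of Arvanitis for kernel density estimators, in corrected form. The process is stationary and uniformly mixing, its density is twice continuously differentiable with compact support, and the kernel is a continuous, symmetric, compactly supported density. The proof uses the definition of the mixing coefficients, Hoeffding's lemma, Fourier inversion and Taylor's formula. It requires only summable coefficients, and it quadruples the exponent of the probability bound. A correction is unavoidable: the original statement has a mixing factor in a denominator, and we give a counterexample to it. A supplementary argument proves the original statement, with its exact constants, once that factor is moved to the numerator.

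**Keywords:** Concentration inequalities, Kernel density estimation, Uniform mixing, Martingale differences, Wasserstein distance.

## 1 Introduction

This note concerns Theorem 1 of Arvanitis [1]. For a stationary uniformly (phi-) mixing sample of any size, that theorem bounds the uniform deviation of a kernel estimator from the true density. It also bounds their Wasserstein distance and the differences between their integrals. Its proof adapts the iid argument of Vogel and Schettler [13] by importing two results on dependent sequences: the concentration theorem of Rio [11] and a covariance inequality (Davidson [3], Corollary 14.5). The Wasserstein bound is then taken from Gibbs and Su [4].

We use none of these results. Most of the difficulty lies in the concentration theorem. Inequalities of that type have been proved by maximal coupling (Chazottes et al. [2]), by linear programming (Kontorovich and Ramanan [8]), and by tensorization of total variation (Mirmominov and Wiesel [9]). Here one paragraph suffices. We center the kernel at half its height and delete the observations one at a time. Each deletion produces a bounded term to which the definition of uniform mixing applies directly. The same definition replaces the covariance inequality, so square roots of the mixing coefficients do not arise.

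Several ideas are borrowed. The division into fluctuation, mean and bias is that of [13] and [1], and the Fourier bound for the mean goes back to Parzen [10]. The closest precedent for the deletion argument is Lemma 1 of Havet et al. [5], who replace the coordinates of a Markov chain successively by a fixed state. They lose a factor of 2, and remark that a maximal coupling would recover it. In our setting the centering recovers it, and no Markov property is needed. Our Lemma 1 is thus a short route to a special case of Rio's inequality, and is not a new inequality.

The statement printed in [1] is false, because a mixing factor divides where it should multiply. Our Theorem 1, which has the short proof, is stronger than what the argument of [1] yields. Our Theorem 2 is the printed statement with the factor moved and no other constant changed. It takes extra work at two points that the argument of [1] does not cover. Throughout, we refer to the working paper version of [1], and we do not treat its application to prediction problems.

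Section 2 states the inequalities, Section 3 compares them with the original statement, and the proofs are collected in Section 4.

## 2 Concentration Inequalities for Kernel Density Estimators

Given observations $x_1,\dots,x_T$ in $\mathbb R^n$ and a bandwidth $b=b_T>0$, the density $f$ of $x_0$ is estimated by
$$\hat f(y):=\frac1{Tb^n}\sum_{t=1}^T\mathcal K\Big(\frac{x_t-y}{b}\Big).$$
The mixing coefficient $\phi_j$ is the supremum of $|\mathbb P(E'\mid E)-\mathbb P(E')|$ over $E\in\sigma(x_t:t\le0)$ with $\mathbb P(E)>0$ and $E'\in\sigma(x_t:t\ge j)$.

**Assumption 1.** *(i) The process $(x_t)_{t\in\mathbb Z}$ is strictly stationary, and $\Phi:=1+2\sum_{j\ge1}\phi_j<\infty$. (ii) $\mathcal K$ is a continuous, even, compactly supported probability density. (iii) $f\in C^2(\mathbb R^n)$ has compact support $\mathcal X$.*

In [1] it is also required that $\mathcal K$ be Lipschitz and that $\sum_j\sqrt{\phi_j}<\infty$. With $\hat{\mathcal K}(\omega):=\int e^{\mathrm i\omega\cdot u}\mathcal K(u)\,du$ and $H:=\max_{i,j}\|\partial_i\partial_jf\|_\infty$, the constants are
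$$C_1:=\int|\hat{\mathcal K}(\omega)|\,d\omega,\qquad C_2:=H\int\|u\|^2\mathcal K(u)\,du,\qquad C_3:=\|\mathcal K\|_\infty^2 .$$
Neither the norm in $C_2$ nor the type of symmetry is specified in [1]. We take the Euclidean norm if $\mathcal K$ is even in each coordinate, as radial kernels and products of even kernels are. Otherwise we take the $\ell^1$ norm. Proposition 1(b) shows that the Euclidean norm cannot be used for all even kernels. Set
$$\beta_{T,k}(\gamma):=\frac{k}{\sqrt T\,b^n}+\frac{C_1\gamma}{(2\pi)^n\sqrt T\,b^n}+\frac12C_2b^2 .$$

Let $F_T$ and $F$ be the distributions with densities $\hat f$ and $f$, and let $\mu$ be Lebesgue measure. The first Wasserstein distance $\mathcal W$ is the least expected Euclidean distance over all couplings. It is defined in [1] for distributions on $\mathcal X$, whereas $F_T$ may put mass outside $\mathcal X$. We write $\tilde F_T$ for any distribution obtained by moving that mass into $\mathcal X$. Theorem 2 also treats $F_T$ itself.

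**Theorem 1** (Concentration Inequalities)**.** *Let Assumption 1 hold, let $T\ge1$ and $k>0$, and put $\beta:=\beta_{T,k}\big(\sqrt{1+4\sum_j\phi_j}\,\big)$. Outside an event of probability at most*
$$\exp\Big(-\frac{2k^2}{C_3\Phi^2}\Big),$$
*the following hold simultaneously.*

**A.** $\sup_{y\in\mathbb R^n}|\hat f(y)-f(y)|\le\beta$.

**B.** $\mathcal W(\tilde F_T,F)\le\operatorname{diam}(\mathcal X)\,\mu(\mathcal X)\,\beta$.

**C.** $\big|\int_{\mathcal X}g\,dF_T-\int_{\mathcal X}g\,dF\big|\le\|g\|_\infty\,\mu(\mathcal X)\,\beta$ *for every bounded measurable $g$ on $\mathcal X$.*

For a class $\mathcal F$ on which $\|\cdot\|_\infty\le c^\star\|\cdot\|_{\mathcal F}\le c^\star R$, part **C** gives the bound $c^\star R\mu(\mathcal X)\beta$ of [1], uniformly over the class.

## 3 The Constants in the Original Statement

Put
$$\Psi:=1+2\sum_{j\ge1}\sqrt{\phi_j},\qquad p_k:=2\exp\Big(-\frac{k^2}{2C_3\Phi^2}\Big).$$
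The first assertion of Theorem 1 in [1] is that
$$\mathbb P\Big(\sup_{\mathcal X}|\hat f-f|>\beta_{T,k}(\gamma)\Big)\le p_k \tag{1}$$
holds with $\gamma=1/\sqrt\Psi$.

**Proposition 1** (Counterexamples)**.** *(a) With $\gamma=1/\sqrt\Psi$, inequality (1) fails in an example with $n=1$ that satisfies all the assumptions of [1]. (b) If $C_2$ is computed with the Euclidean norm for a kernel that is merely even, then (1) can fail for iid data with $n=2$, whatever the constant $\gamma$.*

The covariance inequality invoked in [1] bounds a covariance at lag $j$ by $2\sqrt{\phi_j}$ times the product of the $L^2$ norms. The argument there therefore yields (1) with $\gamma=(1+4\sum_j\sqrt{\phi_j})^{1/2}$. Theorem 1 improves on both this threshold and the probability $p_k$.

The variance bound displayed in [1] omits that factor of 2, which suggests that $\gamma=\sqrt\Psi$ was intended. Theorem 1 already covers this value when $2\sum_j\phi_j\le\sum_j\sqrt{\phi_j}$, for instance when $\phi_1\le1/4$. In general it can be obtained by giving up the gain in the exponent.

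**Theorem 2** (Original Constants)**.** *Let Assumption 1 hold with $\Psi<\infty$, let $T\ge1$ and $k>0$, and put $\beta:=\beta_{T,k}(\sqrt\Psi)$.*

*(a) Statements **A**, **B** and **C** hold outside an event of probability at most $p_k$.*

*(b) With $\mathcal W$ taken on $\mathbb R^n$, we have $\mathbb P\big(\mathcal W(F_T,F)>\operatorname{diam}(\mathcal X)\mu(\mathcal X)\beta\big)\le p_k$.*

## 4 Proofs

Write $M:=\sqrt{C_3}$, $\kappa:=C_1/(2\pi)^n$, $\tau:=\frac12C_2b^2$, $m:=\mu(\mathcal X)$ and $D:=\operatorname{diam}(\mathcal X)$. We may assume $C_1<\infty$. Define the random functions
$$\xi_t:=\mathcal K\Big(\frac{x_t-\cdot}{b}\Big)-\frac M2,\qquad S:=\sum_{t=1}^T(\xi_t-\mathbb E\xi_t)=Tb^n(\hat f-\mathbb E\hat f).$$
Since $0\le\mathcal K\le M$, we have $\|\xi_t\|_\infty\le M/2$.

Let $\eta=(x_1,\dots,x_t)$ and $\zeta=(x_{t+j},\dots,x_T)$. The definition of $\phi_j$, applied to a countable generating algebra, says that the conditional law of $\zeta$ given $\eta$ is almost surely within total variation distance $\phi_j$ of its law $P_\zeta$. Hence, for Borel $h$ with $|h|\le c$,
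$$\Big|\mathbb E[h(\eta,\zeta)\mid\eta]-\int h(\eta,z)\,P_\zeta(dz)\Big|\le2c\,\phi_j\quad\text{a.s.} \tag{2}$$
We also use Hoeffding's lemma [6]: a centered variable $X$ with values in an interval of length $c$ satisfies $\mathbb Ee^{\theta X}\le e^{\theta^2c^2/8}$ for all real $\theta$.

**Lemma 1.** *Let $N$ be a real functional on the bounded continuous functions that is $1$-Lipschitz for $\|\cdot\|_\infty$. Under Assumption 1, for every $k>0$,*
$$\mathbb P\big(N(S)>\mathbb EN(S)+k\sqrt T\big)\le\exp\big(-2k^2/(M\Phi)^2\big).$$

*Proof.* Let $\mathbb E_t$ denote expectation given $x_1,\dots,x_t$. Fix $t$ and put $Y_r:=N(S-\xi_t-\dots-\xi_r)$ for $t\le r\le T$, with $Y_{t-1}:=N(S)$. Then $Y_r$ does not involve $x_t,\dots,x_r$, and
$$N(S)=Y_T+\sum_{r=t}^T(Y_{r-1}-Y_r),\qquad|Y_{r-1}-Y_r|\le M/2 .$$
The term $Y_T$ is a function of $x_1,\dots,x_{t-1}$. For $r>t$, the $r$-th summand involves only $x_1,\dots,x_{t-1}$ and $x_r,\dots,x_T$. By (2), its $\mathbb E_t$-expectation is within $M\phi_{r-t}$ of a function of $x_1,\dots,x_{t-1}$. Including the summand $r=t$, we find that $\mathbb E_tN(S)$ is within $M/2+M\sum_j\phi_j=M\Phi/2$ of such a function.

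Thus, given $x_1,\dots,x_{t-1}$, the martingale difference $\mathbb E_tN(S)-\mathbb E_{t-1}N(S)$ lies in an interval of length $M\Phi$. Applying Hoeffding's lemma conditionally $T$ times gives $\mathbb Ee^{\theta(N(S)-\mathbb EN(S))}\le e^{T\theta^2M^2\Phi^2/8}$. Now use Markov's inequality with $\theta=4k/(\sqrt TM^2\Phi^2)$. □

**Proof of Theorem 1.** *The mean.* Put $Z(\omega):=\sum_{t=1}^T(e^{\mathrm i\omega\cdot x_t/b}-\mathbb Ee^{\mathrm i\omega\cdot x_t/b})$. In the expansion of $\mathbb E|Z(\omega)|^2$, each diagonal term is at most $1$. Each term at lag $j$ has real part at most $2\phi_j$, by (2) applied to $\cos(\omega\cdot(x_t-x_{t+j})/b)$. Fourier inversion gives $\|S\|_\infty\le(2\pi)^{-n}\int|\hat{\mathcal K}||Z|$. Therefore
$$\mathbb E|Z(\omega)|^2\le T\Big(1+4\sum_j\phi_j\Big),\qquad\mathbb E\|S\|_\infty\le\kappa\sqrt T\Big(1+4\sum_j\phi_j\Big)^{1/2}. \tag{3}$$

*The bias.* If $V$ has density $\mathcal K$, then $\mathbb E\hat f(y)=\mathbb Ef(y+bV)$. Taylor's formula reads
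$$f(z+bv)-f(z)=b\,v\cdot\nabla f(z)+b^2\int_0^1(1-\theta)\sum_{i,j}v_iv_j\,\partial_i\partial_jf(z+\theta bv)\,d\theta .$$
As a function of $z$, the remainder is bounded by $\frac12Hb^2(\sum_i|v_i|)^2$, and its $L^1$ norm is at most $m$ times that bound. If $\mathcal K$ is even in each coordinate, apply the formula $n$ times, passing from $y$ to $y+bV$ one coordinate at a time. Otherwise apply it once, with $v=V$. In both cases the linear terms have mean zero by symmetry, so
$$\|\mathbb E\hat f-f\|_\infty\le\tau,\qquad\|\mathbb E\hat f-f\|_{L^1}\le m\tau. \tag{4}$$

*Conclusion.* Lemma 1 with $N=\|\cdot\|_\infty$, together with (3) and (4), gives **A** with the stated probability. Integrating over $\mathcal X$ gives **C**. Under **A**, the distributions $\tilde F_T$ and $F$ share mass at least $\int_{\mathcal X}\min(f,\hat f)\ge1-m\beta$. Leave the shared mass in place and move the rest, over a distance of at most $D$. This gives **B**. □

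**Proof of Theorem 2.** (a) We first show that
$$\mathbb E\|S\|_\infty\le\sqrt T\,\big(\kappa\sqrt\Psi+M\Phi\big). \tag{5}$$
Regard the complex space $L^2(|\hat{\mathcal K}(\omega)|\,d\omega/C_1)$ as a real Hilbert space with norm $|\cdot|$. It contains $Z$ and the unit vectors $e(x):\omega\mapsto e^{\mathrm i\omega\cdot x/b}$. Since $\hat{\mathcal K}$ is real, Fourier inversion gives
$$\mathcal K((x-y)/b)=\langle e(x),v_y\rangle,\qquad v_y:=\kappa\operatorname{sign}(\hat{\mathcal K})\,e(y),\qquad|v_y|=\kappa .$$
The operator $\Sigma v:=\mathbb E[\langle e(x_0),v\rangle e(x_0)]$ is self-adjoint, with eigenvalues $\sigma_i\ge0$ that sum to $1$. It satisfies $|\Sigma v_y|\le M$. From $S(y)=\langle(I-\Sigma)Z,v_y\rangle+\langle Z,\Sigma v_y\rangle$ we get
$$\|S\|_\infty\le\kappa\,|(I-\Sigma)Z|+M|Z| .$$
By (3), $\mathbb E|Z|^2\le T(2\Phi-1)\le T\Phi^2$. Put $U_t:=(I-\Sigma)e(x_t)$, so that $|U_t|\le1$. For (5) it suffices to prove
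$$c_j:=\mathbb E\langle U_0,U_j\rangle-|\mathbb EU_0|^2\le\sqrt{\phi_j}\qquad(j\ge1),$$
since then $\mathbb E|(I-\Sigma)Z|^2\le T\Psi$.

Let $U'$ be an independent copy of $U_0$, and put $G:=\langle U_0,U'\rangle$ and $w:=\frac12|U_0-U'|^2$. Then $0\le w\le1-G$. It follows that $3w^2-2w\le(1-2G)^2$, because the left side is convex in $w$ and the inequality holds at both endpoints. Moreover,
$$\mathbb EG=|\mathbb EU_0|^2\ge0,\qquad\mathbb Ew\le\mathbb E|U_0|^2=\sum_i\sigma_i(1-\sigma_i)^2,\qquad\mathbb EG^2=\sum_i\sigma_i^2(1-\sigma_i)^4 .$$
Consequently
$$3\,\mathbb Ew^2\le1+2\sum_i\sigma_i\big[(1-\sigma_i)^2+2\sigma_i(1-\sigma_i)^4\big]\le3 .$$
Let $P$ and $Q$ be the laws of $(U_0,U')$ and $(U_0,U_j)$, and view $w$ as a function of the pair. The measure $(P-Q)^+$ is dominated by $P$ and has mass at most $\phi_j$. The Cauchy–Schwarz inequality, used much as in Ibragimov [7], gives
$$c_j=\int w\,d(P-Q)\le\int w\,d(P-Q)^+\le\sqrt{\phi_j\,\mathbb Ew^2}\le\sqrt{\phi_j}.$$
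This proves (5).

We may assume $p_k<1$. Define $\lambda>0$ by $\exp(-2\lambda^2/(M\Phi)^2)=p_k$. Then $k^2=4\lambda^2+(2\log2)(M\Phi)^2\ge4\lambda^2+\frac43(M\Phi)^2$. Since $\frac14+\frac34=1$, Cauchy–Schwarz yields
$$\lambda+M\Phi\le k,\qquad\text{and also}\qquad\lambda\le k/2. \tag{6}$$
Lemma 1 at level $\lambda$, together with (4)–(6), gives **A**. Parts **B** and **C** follow from **A** as before.

(b) Let $y$ maximize $f$, so that $f(y)\ge1/m$. On the first coordinate line through $y$, the function $f$ has a zero within distance $D/2$ of $y$. Its derivative vanishes at both points. Expanding from each point to their midpoint gives $1/m\le f(y)\le HD^2/16$. Let $\rho$ be the Euclidean distance to $\mathcal X$. Since every $x_t$ lies in $\mathcal X$ almost surely,
$$\int\rho^2\hat f\le b^2\,\mathbb E\|V\|^2=2\tau/H\le D^2m\tau/8 .$$

By Kantorovich–Rubinstein duality ([12], Theorem 1.14), $\mathcal W(F_T,F)$ is the supremum of $\int g\,(\hat f-f)$ over $1$-Lipschitz $g$. After adding a constant, we have $|g|\le D/2$ on $\mathcal X$, and $|g|\le D/2+\rho\le3D/4+\rho^2/D$ elsewhere. Put $\ell:=\int_{\mathcal X^c}\hat f=\int_{\mathcal X}(f-\hat f)$. Then
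$$\frac{\mathcal W(F_T,F)}{Dm}\le\frac12\|\hat f-f\|_\infty+\frac{3\ell}{4m}+\frac\tau8 .$$
As $f-\mathbb E\hat f$ integrates to zero, (4) gives $\mathbb E\ell\le m\tau/2$. Hence
$$\frac{\mathcal W(F_T,F)}{Dm}\le\tau+\frac{N(S)}{Tb^n},\qquad N(S):=\frac12\|S\|_\infty-\frac3{4m}\int_{\mathcal X}S .$$
The functional $\frac45N$ is $1$-Lipschitz, and $\mathbb EN(S)=\frac12\mathbb E\|S\|_\infty$. By Lemma 1, (5) and (6), outside an event of probability at most $p_k$,
$$N(S)\le\sqrt T\big(\tfrac12\kappa\sqrt\Psi+\tfrac12M\Phi+\tfrac54\lambda\big)\le\sqrt T\big(\kappa\sqrt\Psi+k\big).\qquad\square$$

**Proof of Proposition 1.** (a) Take a smooth, even, compactly supported density $f$ with $f>c>0$ on $(-1,1)$, and let $k=10$. Choose $b$ with $\frac12Hb^2<c/3$, and then $T$ with $k/(\sqrt Tb)<c/3$.

*The kernel.* Let $O\subset\mathbb R$ be a symmetric dense open set of measure less than $1/2$. Write it as an increasing union of symmetric sets $O_i$, each a finite union of open intervals. For any $z\in\mathcal X^T$, the dense open sets $z_t-bO$ have a common point in $(-1,1)$. Thus the increasing open sets
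$$\{z\in\mathbb R^T:\text{ some }y\in(-1,1)\text{ has }(z_t-y)/b\in O_i\text{ for all }t\}$$
cover $\mathcal X^T$. By compactness, one of them contains $\mathcal X^T$.

For that $i$, the set $[-1,1]\setminus O_i$ is a symmetric finite union of intervals of total length greater than $3/2$. It therefore supports a smooth even density $\mathcal K\le1$. For this kernel $C_1<\infty$, $C_2\le H$ and $C_3\le1$. For every sample in $\mathcal X^T$, the estimator vanishes somewhere in $(-1,1)$, so $\sup_{\mathcal X}|\hat f-f|>c$.

*The process.* Let $q\ge2$ and $\delta:=q^{-3/2}$. Along the residue classes modulo $q$, let $(s_t)$ consist of independent stationary symmetric $\pm1$ Markov chains with one-step correlation $\delta$. Put $x_t:=s_t|z_t|$, where the $z_t$ are iid with density $f$ and independent of $(s_t)$. Then $(x_t)$ is stationary with marginal density $f$.

Given the past up to time $0$, the law of $(x_t)_{t\ge j}$ has density $\prod_{t=j}^{j+q-1}(1+a_ts_t)$ with respect to its unconditional law. Here the $a_t$ are determined by the past, and $|a_t|\le\delta^l$ with $l:=\lceil j/q\rceil$. By Cauchy–Schwarz,
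$$\phi_j\le\tfrac12\sqrt{(1+\delta^{2l})^q-1}\le\sqrt q\,\delta^l .$$
Thus $\Psi<\infty$ and $\sum_j\phi_j\le1/(1-\delta)\le2$. It follows that $\Phi\le5$ and $p_k\le2e^{-2}<1$.

On the other hand, $\mathbb P(s_q=1\mid s_0=1)=(1+\delta)/2$. So $\phi_j\ge\delta/2$ for $j\le q$, and $\Psi\ge q^{1/4}$. For large $q$ we obtain $\beta_{T,k}(1/\sqrt\Psi)<c$, and the left side of (1) equals $1$.

(b) Use the coordinates $p=(y_1+y_2)/\sqrt2$ and $r=(y_1-y_2)/\sqrt2$. For a smooth, even, compactly supported density $g$ with variance $v$, put
$$f=\varepsilon\,g(p)g(\varepsilon r),\qquad\mathcal K=\varepsilon^{-1}g(p)g(r/\varepsilon).$$
As $\varepsilon\to0$ we have $H=(\frac12+O(\varepsilon))\|\partial_p^2f\|_\infty$, and the Euclidean constant is $C_2=Hv(1+\varepsilon^2)$. At a point $y\in\mathcal X$ that maximizes $|\partial_p^2f|$,
$$\lim_{b\to0}b^{-2}|\mathbb E\hat f(y)-f(y)|=\tfrac v2\,\big|\partial_p^2f(y)+\varepsilon^2\partial_r^2f(y)\big|=(1+O(\varepsilon))\,C_2 .$$
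Fix $\varepsilon$ and then $b$ so small that the bias at $y$ exceeds $\frac12C_2b^2$ in absolute value. Fix $k$ with $p_k<1$. By the law of large numbers, the left side of (1) tends to $1$ as $T\to\infty$. □
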